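# Full identifiability of continuous parameters in 2-tree Jukes-Cantor and Kimura mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequences that evolved partly on one tree and partly on another are described by a 2-tree mixture model. Identifiability results for the branch lengths and mixing proportion of such a model are usually generic, and allow an unspecified set of exceptions. Here we ask for which pairs of trees there are no exceptions. We assume that the two binary topologies are known, that branch lengths are positive and finite, and that both classes are present. For the Jukes-Cantor (JC) model, the parameters are identifiable everywhere unless the trees are equal, differ by one tree bisection and reconnection (TBR) move, or differ by one particular exchange of subtrees. In each of these cases identifiability fails somewhere. For the Kimura 2-parameter (K2P) model, TBR distance at least 4 suffices, and this bound is sharp when all stochastic K2P matrices with nontrivial eigenvalues in $(0,1)$ are allowed. We also show that a finite stochastic fiber of the 2-class JC mixture on one quartet tree has 2, 4, 6 or 8 points, and that all four values occur.

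## I. Introduction

When two histories are mixed in one alignment, the two tree topologies are only part of what one hopes to learn. The mixing proportion says how much of the sequence followed each history, and the branch lengths say how much change occurred along it. These quantities can be estimated consistently only if the site pattern distribution determines them.

Allman, Petrović, Rhodes and Sullivant [1] proved that the topologies in 2-tree JC and K2P mixtures are generically identifiable. For the continuous parameters on two distinct trees, they obtained generic identifiability under JC with high confidence, by computing fibers over random points. Their corresponding K2P computation did not terminate. Later work established generic identifiability of topologies for other models and for three classes [8], [12], and of continuous parameters for large mixtures whose trees share a common substructure [10], [14].

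A generic theorem does not say whether a given parameter choice is exceptional, and biologically natural choices are often special. Two classes may well have the same lengths on most branches, for instance. Results that avoid genericity have mainly concerned topology. These include the linear tests of Štefankovič and Vigoda [17], the limits on mimicking found by Allman, Rhodes and Sullivant [2], and the full identifiability theorems for networks of Brits, Holtgrefe, van Iersel and Martin [4].

Here we ask *for which pairs of trees the continuous parameters are identifiable at every point*. We work with known binary topologies, positive finite branch lengths, and a mixing proportion strictly between 0 and 1. To our knowledge this question has not been considered before.

For the JC model the answer is combinatorial. Identifiability fails somewhere if the trees are equal or one TBR move apart. It also fails for one further family, the *twisted pairs*, in which two subtrees are exchanged across a third. For all other pairs it holds everywhere. Thus, of the $(2n-5)!!$ trees on $n$ taxa that might be mixed with a given tree, only $O(n^3)$ admit any ambiguity. The proofs use no machine computation.

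This paper is organized as follows. Section II sets up the models and the combinatorics of two trees. Section III shows that linear invariants of the kind introduced by Lake [11] confine any ambiguity to a small set of edges. The main result, the JC classification, is Theorem 7 of Section IV. Section V treats K2P, for which TBR distance at least 4 is sufficient. Section VI examines JC fibers for the exceptional pairs. In particular, it answers the question in [1] of whether a quartet mixture can have exactly 6, 10 or 12 stochastic preimages: only 6 is possible.

Our K2P result is a threshold and not a classification. We do not determine which pairs at TBR distance 2 or 3 are identifiable everywhere under that model.

## II. Preliminaries

All trees are unrooted and binary, with leaf set $[n]$, $n\ge4$. For $A\subseteq[n]$, let $T[A]$ be the smallest subtree containing $A$, and $T|_A$ the induced binary tree. We identify edges with the splits they induce.

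### A. The models

Identify the nucleotides with $\mathbb Z_2\times\mathbb Z_2$ as in [1]. The Fourier coordinates [6] are indexed by assignments of group elements to the taxa. We record an assignment by the set $S$ of taxa with first coordinate 1 and the set $R$ of taxa with second coordinate 1. A Fourier coordinate vanishes unless both sets have even size.

For even $S$, let $J_T(S)$ be the set of edges that divide $S$ into two odd parts. Then $J_T(\{i,j\})$ is the path from $i$ to $j$, and $J_T(S\triangle R)=J_T(S)\triangle J_T(R)$. Each internal vertex meets 0 or 2 edges of $J_T(S)$.

The K2P model has two parameters $x_e,y_e\in(0,1)$ on each edge. Write $x(F)$ for the product of the $x_e$ over a set $F$ of edges, and $x(uv)$ for the product along the path from $u$ to $v$. The parameterization $\psi_T$ is

$$q_{S,R}=y\big(J_T(S)\big)\;x\big(J_T(R)\setminus J_T(S)\big).\tag{1}$$

The transition matrix on $e$ has entries $(1+x_e\pm2y_e)/4$ and $(1-x_e)/4$. Our positive results hold for all $x_e,y_e\in(0,1)$, and our counterexamples use matrices with positive entries.

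The JC model is the submodel $x_e=y_e=a_e$, for which

$$q_{S,R}=a\big(J_T(S)\cup J_T(R)\big).\tag{2}$$

The edge sets occurring in (2) are exactly those that meet no internal vertex in a single edge [16].

A *weighted class* on $T$ is a weight $w>0$ together with edge parameters. It is determined by the vector $w\psi_T$. Indeed, this vector gives $w$ and all leaf-to-leaf path products, and these determine the edge parameters [15]. The 2-tree mixture is $\pi\psi_{T_1}+(1-\pi)\psi_{T_2}$, with $\pi\in(0,1)$ and separate edge parameters on the two trees.

**Definition 1.** The mixture on $T_1,T_2$ is *fully identifiable* if its parameterization is injective, up to interchanging the classes when $T_1=T_2$.

### B. Comparing two trees

Unless stated otherwise, edges and paths are taken in $T_1$, and $J=J_{T_1}$. Let $N$ be the set of edges of $T_1$ that are not splits of $T_2$.

A *conflict* is a quartet $Q=ij|kl$ displayed by $T_1$ but not by $T_2$. Its *legs* are the paths $ij$ and $kl$, whose union is $J(Q)$. Its *bridge* is the path $P$ joining the legs. In $T_2$, the paths $ij$ and $kl$ meet. Hence if two disjoint sets of taxa span disjoint subtrees of $T_1$ but intersecting subtrees of $T_2$, there is a conflict with one leg in each set.

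A TBR move deletes an edge and reconnects the two pieces by a new edge. Let $d=d(T_1,T_2)$ be the least number of moves taking $T_1$ to $T_2$. We use the following form, due to van Wersch, Kelk, Linz and Stamoulis, of the agreement forest theorem of Allen and Steel [3].

**Theorem 2** ([18]). *The distance $d$ is the least size of a set of edges of $T_1$ that meets $J(Q)$ for every conflict $Q$. A single edge $A|B$ has this property if, and only if, $A|B$ is a split of $T_2$ and the two trees agree on $A$ and on $B$.*

**Definition 3.** The trees form a *twisted pair* if there are rooted trees $B_1,\dots,B_5$, possibly single leaves, with
$$T_1=((B_1,B_2),B_3,(B_4,B_5)),\qquad T_2=((B_1,B_4),B_3,(B_2,B_5)).$$

A twisted pair has $d=2$. Moving $B_2$ and then $B_4$ gives $d\le2$. Conversely, taxa chosen from any four different $B_i$ form a conflict, and no edge lies in the legs of all these conflicts.

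**Lemma 4.** *Suppose $T_1\ne T_2$.*

*(a) Each edge of $N$ is the bridge of some conflict.*

*(b) If $N$ consists of one edge or of two adjacent edges, then $d=1$ or the pair is twisted.*

*Proof.* (a) Let $e=A|B\in N$. The two ends of $e$ divide these sets as $A=A'\cup A''$ and $B=B'\cup B''$. The subtree $T_2[A]$ is the union of the paths from $A'$ to $A''$, and similarly for $T_2[B]$. These subtrees meet, since $A|B$ is not a split of $T_2$. Two intersecting paths give a conflict with bridge $\{e\}$.

(b) Contracting $N$ creates one vertex of degree 4 or 5, and $T_2$ refines the contracted tree. So $T_1$ and $T_2$ arise from two trees on 4 or 5 leaves by substituting the same rooted trees for the leaves. If these small trees agree after one leaf is deleted, then $d=1$. This is automatic for 4 leaves.

For 5 leaves, let the first tree have cherries $12$ and $45$. If 3 is also the middle leaf of the second tree, the pair is twisted. Otherwise we may assume that its middle leaf is 1. Its cherries are then $\{23,45\}$, $\{24,35\}$ or $\{25,34\}$, and the trees agree after deleting 1, 4 or 5, respectively. ∎

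## III. Linear Invariants from Conflicts

In this section we work with K2P, and so also with JC. The linear invariants of these models are well understood [7], [11], [16]. We single out a family of them whose values on the *other* tree are easy to read.

Label a conflict $Q=ij|kl$ so that $T_2$ displays $ik|jl$. For even $R$, put
$$\ell_{Q,R}=q_{Q,R}-q_{Q,R\triangle\{i,k\}}.$$

**Lemma 5.** *The form $\ell_{Q,R}$ vanishes on every class on $T_2$. On a weighted class $(w,x,y)$ on $T_1$, its value is*
$$w\,y(J(Q))\Big[x\big(J(R)\setminus J(Q)\big)-x\big((J(R)\triangle P)\setminus J(Q)\big)\Big].\tag{3}$$

*Proof.* Apply (1). In $T_2$ the path $ik$ is contained in $J_{T_2}(Q)$. In $T_1$ the part of that path outside $J(Q)$ is $P$. ∎

Call two weighted classes $(w,x,y)$ and $(w',x',y')$ on $T_1$ *matched* if every $\ell_{Q,R}$ takes the same value on both. By Lemma 5, if two parameter choices give the same mixture distribution, their classes on $T_1$ are matched. Given a matched pair, we call a function of the parameters *preserved* if it takes the same value on both classes. Set
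$$\Delta=\{e:x_e\ne x'_e\}.$$

Define the *center* $Z(Q)$ of a conflict as follows:

- if $|P|=1$, then $Z(Q)=P$;
- if $|P|=2$, then $Z(Q)$ consists of the three edges at the midpoint of $P$;
- if $|P|\ge3$, then $Z(Q)=\emptyset$.

Put $H(Q)=J(Q)\cup Z(Q)$.

**Lemma 6.** *For a matched pair and any conflict $Q$, the quantity*
$$\kappa_Q=w\,y(J(Q))\,(1-x(P))$$
*is preserved, and $\Delta\subseteq H(Q)$.*

*Proof.* The positive number $\kappa_Q$ is the value (3) for $R=\emptyset$. The edges outside $J(Q)\cup P$ form *branches*, each joined by a *stem* edge to a vertex of a leg or of the bridge.

*Step 1: branches attached to a leg.* Let a branch be attached at $u$ to the leg $ij$, and let $m,m'$ be taxa in it. For $R=\{i,m\}$ and $R=\{m,m'\}$, the value (3) is $\kappa_Q\,x(um)$ and $\kappa_Q\,x(mm')$, respectively. So all leaf-to-leaf products in the branch are preserved, with $u$ counted as a leaf. Hence the branch avoids $\Delta$. The same holds for the leg $kl$.

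*Step 2: branches attached to the bridge.* Let a branch be attached at an interior vertex $u$ of $P$, and let $m$ be a taxon in it. The tree $T_1$ displays both $im|kl$ and $jm|kl$. If $T_2$ displayed both, it would display $ij|kl$. So one of the two is a conflict $Q_m$. Its bridge is the part of $P$ from $u$ to the leg $kl$. Symmetrically, there is a conflict whose bridge is the part of $P$ from the leg $ij$ to $u$.

Every edge of the branch except its stem lies off the path $um$ for a suitable $m$. It then lies in a branch attached to a leg of $Q_m$, and so is not in $\Delta$. This completes the proof when $|P|\le2$.

A branch attached to $P$ between the leg $ij$ and $u$ is also attached to a leg of $Q_m$, so all of it avoids $\Delta$. Together with the symmetric statement, this shows that when $|P|\ge3$, every branch attached to $P$ avoids $\Delta$.

*Step 3: a bridge with at least three edges.* Take two interior vertices $u,u'$ of $P$, in order from the leg $ij$. They cut $P$ into segments with $x$-products $\alpha,\beta,\gamma$. Choose taxa $m,m'$ in the branches at $u,u'$, and put $c=w\,y(J(Q))$.

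Evaluate (3) at $R=\emptyset$, $\{i,m\}$, $\{m,m'\}$ and $\{m',k\}$, and cancel the preserved factors $x(um)$ and $x(u'm')$. We find that
$$c(1-\alpha\beta\gamma),\quad c(\alpha-\beta\gamma),\quad c(\beta-\alpha\gamma),\quad c(\gamma-\alpha\beta)$$
are preserved. Subtracting the last three from the first gives $c(1-\alpha)(1-\beta)(1-\gamma)$. Subtracting the second from the sum of the others gives $c(1-\alpha)(1+\beta)(1+\gamma)$.

With $\tau(t)=(1+t)/(1-t)$, it follows that $\tau(\beta)\tau(\gamma)$ is preserved. By symmetry, so are $\tau(\alpha)\tau(\gamma)$ and $\tau(\alpha)\tau(\beta)$. Since $\tau$ is positive and injective on $(0,1)$, each of $\alpha,\beta,\gamma$ is preserved. Varying $u$ and $u'$ shows that $P$ avoids $\Delta$. ∎

## IV. Full Identifiability for the JC Model

The goal of this section is the following classification.

**Theorem 7.** *Let $T_1,T_2$ be binary trees on $n\ge4$ taxa. The 2-tree JC mixture, with all edge parameters and the mixing parameter in $(0,1)$, is fully identifiable if, and only if, $d(T_1,T_2)\ge2$ and $T_1,T_2$ is not a twisted pair.*

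The proof has two parts. We first determine how two matched classes can differ. We then construct ambiguous parameters for each exceptional pair.

### A. Matched JC classes

**Proposition 8.** *Suppose $T_1\ne T_2$, and let $(w,a)\ne(w',a')$ be matched JC classes on $T_1$. Then $\Delta\neq\emptyset$, and at least one of the following holds.*

*(i) $w\,a(\Delta)=w'a'(\Delta)$, and $\Delta\subseteq J(Q)$ for every conflict $Q$.*

*(ii) $N$ consists of one edge or of two adjacent edges.*

*Proof.* If $\Delta$ were empty, preservation of any $\kappa_Q$ would give $w=w'$. So $\Delta\ne\emptyset$.

Put $U=w\,a(\Delta)$ and $s_e=1/a_e>1$. Since $\Delta\subseteq H(Q)$, the product $w\,a(H(Q))$ equals $U$ times a preserved factor. Preservation of $\kappa_Q$ therefore shows that the following quantities are preserved:

$$\begin{array}{ll}
U, & \text{if } |P|\ge3;\\[2pt]
U(s_e-1), & \text{if } P=\{e\};\\[2pt]
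U s_g(s_es_f-1), & \text{if } P=\{e,f\},\ Z(Q)=\{e,f,g\}.
\end{array}\tag{4}$$

In the last case, Step 2 of the proof of Lemma 6 gives conflicts with bridges $\{e\}$ and $\{f\}$. So $U(s_e-1)$ and $U(s_f-1)$ are preserved as well.

If $U$ is preserved, these facts show that every center avoids $\Delta$, and (i) holds.

Suppose now that $U$ is not preserved. Then every bridge has at most two edges. For $e\in N$, Lemma 4(a) and (4) show that $U(s_e-1)$ is preserved, so $s_e$ is not. Hence
$$N\subseteq\Delta\subseteq H(Q)\quad\text{for every conflict }Q.\tag{5}$$

We claim that any two edges $e,f\in N$ are adjacent. Let $A$ be the set of taxa that $e$ separates from $f$, let $B$ be the set that $f$ separates from $e$, and let $C$ be the remaining taxa.

Suppose $T_2[A]$, $T_2[B]$ and $T_2[C]$ were pairwise disjoint. Contracting each to a vertex would give a tree whose leaves are among these three vertices. At least two of them would be leaves, so an edge of $T_2$ would cut off $A$ or $B$. This is impossible, as $e,f\in N$. Thus some conflict $Q$ has its legs in two different sets among $A,B,C$.

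If the legs are in $A$ and $B$, the bridge contains $e$ and $f$. It then equals $\{e,f\}$, and the edges are adjacent. If the legs are in $A$ and $C$, the bridge contains $e$, while $f$ lies in neither the legs nor the bridge. By (5), $f$ is the third edge of the center, and is again adjacent to $e$. The remaining case is symmetric, so the claim holds.

It remains to exclude the possibility that $N=\{e,f,g\}$ consists of the three edges at a vertex. In that case $A,B,C$ are the sets cut off by these edges, and after renaming there is a conflict with bridge $\{e,f\}$. The positive numbers
$$p=U(s_e-1),\qquad r=U(s_f-1),\qquad t=U(s_g-1)$$
are preserved. By (4), so is
$$Us_g(s_es_f-1)=\Big(1+\frac tU\Big)\Big(p+r+\frac{pr}U\Big).$$
The right side is strictly decreasing in $U$. So $U$ is preserved, a contradiction. Thus (ii) holds. ∎

### B. The exceptional pairs

The first construction is familiar from network models, in which a reticulation edge parameter and its inheritance probability may be recoverable only through their product (see, e.g., [5]).

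**Example 9.** Suppose $d=1$. Let $e=A|B$ be a common split such that the trees agree on $A$ and on $B$. Choose edge parameters $a$ on $T_1$ and $b$ on $T_2$ that give the same path products within $A$ and within $B$. To do so, assign parameters to the common induced trees, and write the parameter of each subdivided edge as a product of two numbers in $(0,1)$.

A coordinate (2) that does not involve $e$ is the product of a coordinate on $A$ and one on $B$, so it is the same for both classes. Every other coordinate of the mixture depends on $\pi,a_e,b_e$ only through $\pi a_e$ and $(1-\pi)b_e$. Varying $\pi$ with these two products fixed gives a curve of parameters with the same distribution.

**Example 10.** Let $T_1,T_2$ be a twisted pair. On both trees, fix the same parameters inside all the $B_i$ and on the stems of $B_1,B_2,B_4,B_5$. The three remaining edges meet at the central vertex. Give the stem $g$ of $B_3$ the parameter $c$, and give the other two edges the parameter $t$. With weight $w$, consider
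$$\theta:\ (w,t,c)=\Big(\frac{32}{59},\frac12,\frac38\Big),\qquad \theta':\ (w,t,c)=\Big(\frac{27}{59},\frac13,\frac12\Big).$$

An edge set in (2) contains 0, 2 or 3 of the central edges. So, apart from a factor common to both trees and both parameter choices, a weighted coordinate has one of the following values, shown multiplied by 59.

| | $w$ | $wt^2$ | $wct$ | $wct^2$ |
|---|---|---|---|---|
| $\theta$ | 32 | 8 | 6 | 3 |
| $\theta'$ | 27 | 3 | 9/2 | 3/2 |
| difference | 5 | 5 | 3/2 | 3/2 |

The difference depends only on whether the edge set contains $g$, and this is the same on both trees. Hence $\theta$ on $T_1$ mixed with $\theta'$ on $T_2$ has the same distribution as $\theta'$ on $T_1$ mixed with $\theta$ on $T_2$. The distribution does not even reveal which tree carries the majority of the sites.

*Proof of Theorem 7.* If $T_1=T_2$, giving both classes the same edge parameters leaves $\pi$ undetermined. Examples 9 and 10 cover the other exceptional pairs.

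Now let $d\ge2$, with the pair not twisted, and take two parameter choices with the same distribution. Their classes on $T_1$ are matched. Alternative (i) of Proposition 8 is impossible by Theorem 2, and alternative (ii) is impossible by Lemma 4(b). So the weighted classes on $T_1$ are equal. Subtracting them from the distribution shows that the weighted classes on $T_2$ are equal too. ∎

Only linear invariants of $T_2$ were used to recover the class on $T_1$, so we have proved somewhat more.

**Corollary 11.** *Suppose $d\ge2$ and the pair is not twisted. If a JC class on $T_1$ is mixed with an arbitrary mixture of JC classes on $T_2$, then its weight and edge parameters are determined by the distribution.*

By Lemma 4(b), every pair on 4 or 5 taxa is exceptional. On 6 taxa, the pair $((1,2),(3,4),(5,6))$ and $((2,3),(4,5),(6,1))$ is fully identifiable.

## V. Full Identifiability for the K2P Model

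The exceptional pairs of Theorem 7 remain exceptional for K2P, which contains JC. There are further ones, but they too lie at bounded distance.

**Theorem 12.** *Let $T_1,T_2$ be binary trees with $d(T_1,T_2)\ge4$. Then the 2-tree K2P mixture, with all $x_e$, $y_e$ and $\pi$ in $(0,1)$, is fully identifiable. There is a pair with $d=3$ for which it is not, even when all transition matrices are required to have positive entries.*

We recover the parameters $x_e$ first, using a combinatorial lemma.

**Lemma 13.** *If some edge lies in $H(Q)$ for every conflict $Q$, then $d\le3$.*

*Proof.* Let $e=A|B$ be such an edge, with end $u$ on the side of $A$ and end $v$ on the side of $B$. A conflict whose legs miss $e$ has $e$ in its center. It is therefore of one of three types:

- type $u$: its bridge consists of the two edges at $u$ other than $e$;
- type $v$: its bridge consists of the two edges at $v$ other than $e$;
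- type $e$: its bridge contains $e$, and at least one leg passes through $u$ or $v$.

Suppose a conflict of type $u$ exists, and let $A=A'\cup A''$ be the division at $u$. Then $T_2[A']$ meets $T_2[A'']$, so their union is $T_2[A]$.

Let $aa'|bb'$ be of type $e$, with $a,a'\in A$. In $T_2$ the path $bb'$ meets $T_2[A]$, and hence meets $T_2[A']$, say. This gives a conflict $cc'|bb'$ with $c,c'\in A'$. Its bridge contains $e$, so it has type $e$. Since its leg $cc'$ avoids $u$, the leg $bb'$ must pass through $v$. If a conflict of type $v$ also existed, the symmetric argument would force $cc'$ to pass through $u$. So if types $u$ and $v$ both occur, type $e$ does not.

Now choose an edge $h_u$. If type $u$ occurs, take an edge outside the common bridge of those conflicts but incident to one of its ends. This edge lies in the legs of all of them. Otherwise, take an edge at $u$ other than $e$, or no edge if $u$ is a leaf. Choose $h_v$ in the same way.

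Consider a conflict of type $e$. If neither of the other types occurs, its legs contain $h_u$ or $h_v$. If only type $u$ occurs, they contain $h_v$, and if only type $v$ occurs, they contain $h_u$. Thus $\{e,h_u,h_v\}$ meets the legs of every conflict, and Theorem 2 applies. ∎

**Example 14.** Let
$$T_1=(((1,2),(3,4)),((5,6),(7,8))),\qquad T_2=(((1,3),(2,4)),((5,7),(6,8))),$$
and let $e=1234|5678$. Use the same pendant edge parameters on both trees. On the four edges adjacent to $e$ in each tree, put $x=1/4$ and $y=1/2$. The remaining parameters can be chosen so that all transition matrices are positive.

A coordinate (1) involves $x_e$ only when $e\in J(R)\setminus J(S)$. In that case, consider the two other edges at either end of $e$. Either both lie in $J(S)$, and they contribute $y^2=1/4$, or neither does and exactly one lies in $J(R)$, and they contribute $x=1/4$. So the coefficient of $x_e$ is the same on both trees. The mixture therefore depends on the two values of $x_e$ only through their weighted mean, and is not fully identifiable.

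Here $d\ge3$. Two edges meeting the legs of both $12|34$ and $56|78$ must be pendant edges, leading to some $i\le4$ and some $j\ge5$. But $\{1,2,3,4\}\setminus\{i\}$, together with a taxon of $\{5,6,7,8\}\setminus\{j\}$, is a conflict missed by both. Deleting $e$ and the pendant edges at 1 and 5 leaves agreeing pieces, so $d=3$.

*Proof of Theorem 12.* The second assertion is Example 14. For the first, take two parameter choices with the same distribution. Lemmas 6 and 13, applied to each tree in turn, show that all the $x$-parameters on both trees are preserved.

Fix an even set $S$. For $k=1,2$, let
$$\xi_k(R)=x^{(k)}\big(J_{T_k}(R)\setminus J_{T_k}(S)\big),$$
where the superscript denotes the class. These functions are preserved, and
$$q_{S,R}=\pi\,y^{(1)}(J_{T_1}(S))\,\xi_1(R)+(1-\pi)\,y^{(2)}(J_{T_2}(S))\,\xi_2(R).$$

A split $e=A|B$ defines a character $\chi_e(R)=(-1)^{|R\cap A|}$ of the group of even subsets of $[n]$. Distinct splits give distinct nontrivial characters, and
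$$\log\xi_k=\tfrac12\sum_{e\notin J_{T_k}(S)}(1-\chi_e)\log x^{(k)}_e,$$
the sum being over edges of $T_k$.

If some $e\in N$ lies outside $J(S)$, then $\chi_e$ occurs in $\log\xi_1$ and not in $\log\xi_2$. Since $\xi_1(\emptyset)=\xi_2(\emptyset)=1$, the functions $\xi_1,\xi_2$ are then linearly independent. Writing $y=y^{(1)}$, we conclude that $\pi\,y(J(S))$ is preserved whenever $N\not\subseteq J(S)$.

Taking $S=\emptyset$ shows that $\pi$ is preserved. Taking $S=\{i,j\}$ shows that $y(ij)$ is preserved unless the path $ij$ contains $N$.

Suppose that path does contain $N$. By Lemma 4(b), $N$ includes two nonadjacent edges. Choose two vertices $u,u'$ of the path between those edges, in order from $i$, and taxa $m,m'$ in the branches at $u,u'$. No path ending at $m$ or at $m'$ contains $N$. Hence
$$y(ij)=\frac{y(im')\,y(mj)}{y(mm')}$$
is preserved as well. So the weighted class on $T_1$ is preserved, and by subtraction so is the one on $T_2$. ∎

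Example 14 uses edges with $y^2=x$, which correspond to a transition rate of zero. We do not claim that the bound 4 is sharp for the smaller model in which all continuous-time rates are positive.

## VI. Fibers for the Exceptional Pairs

We return to the JC model, and ask which parameters are ambiguous when full identifiability fails. For TBR neighbors that differ in at least three splits, Example 9 is the only source of ambiguity.

**Proposition 15.** *Suppose $d=1$ and $|N|\ge3$. Then exactly one split $e=A|B$ has the property in Theorem 2. A JC parameter choice $(\pi,a,b)$ is non-identifiable if, and only if, its two classes have the same path products within $A$ and within $B$. In that case its fiber is the curve of Example 9.*

*Proof.* The uniqueness of $e$ is in essence a fact about TBR neighborhoods (see [9]), and we include an argument. Suppose two edges $e,f$ have the property, and divide the taxa into three sets $A,B,C$ as in the proof of Proposition 8. Both trees are then formed from the same tree on $C$, by attaching the same rooted trees on $A$ and $B$ to the same edges. They can differ only if these two edges coincide, and then $|N|\le1$.

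Now take distinct parameter choices with the same distribution. Their weighted classes differ on both trees, since equality on one tree forces equality on the other. Alternative (ii) of Proposition 8 fails for both trees. So on each tree $\Delta=\{e\}$, and the products $\pi a_e$ and $(1-\pi)b_e$ are preserved. In particular $\pi\neq\pi'$.

For taxa $i,j$ on the same side of $e$, the coordinate $q_{\{i,j\},\emptyset}$ gives
$$(\pi-\pi')\big(a(ij)-b(ij)\big)=0.$$
So the path products agree. The converse is Example 9. ∎

Next let $T_1=T_2=T$. For class $k$, let $W_k$ be its weight times the product of all its edge parameters, and let $s_e^{(k)}$ be the reciprocal of its parameter on $e$. If $I$ is a set of pairwise nonadjacent edges, its complement occurs in (2). The corresponding coordinate of the mixture is
$$W_1s^{(1)}(I)+W_2s^{(2)}(I).\tag{6}$$

Regard $s_e$ as a random variable taking the value $s_e^{(k)}$ with probability $p_k=W_k/(W_1+W_2)$. Then (6) determines $W_1+W_2$, the means $\mu_e$, and the mixed moments over nonadjacent edges. The classical method of moments now gives an explicit form of the generic JC result that [1] obtained from Kruskal's theorem.

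**Proposition 16.** *If two JC classes on the same binary tree differ on three pairwise nonadjacent edges, then their mixture determines both weighted classes, up to order.*

*Proof.* Put $\delta_e=s_e^{(1)}-s_e^{(2)}$. For pairwise nonadjacent edges, the central moments are
$$c_{ef}=p_1p_2\,\delta_e\delta_f,\qquad c_{efg}=p_1p_2(p_2-p_1)\,\delta_e\delta_f\delta_g.$$
For the three given edges,
$$\frac{c_{efg}^2}{c_{ef}c_{eg}c_{fg}}=\frac1{p_1p_2}-4,\qquad \delta_e^2=\frac{c_{ef}c_{eg}}{p_1p_2\,c_{fg}}.$$
Order the classes so that $\delta_e>0$. Then $\delta_e,\delta_f,\delta_g$ are determined, and $c_{efg}$ determines $p_1$.

Any other edge $h$ is nonadjacent to one of $e,f,g$, so $\delta_h$ is determined too. Finally, $s_h^{(1)}=\mu_h+p_2\delta_h$ and $s_h^{(2)}=\mu_h-p_1\delta_h$. ∎

A quartet tree has no three pairwise nonadjacent edges. In that case, the computations of [1] found a generically twelve-to-one complex parameterization, and examples with 2, 4 and 8 stochastic preimages. The fibers turn out to be governed by a single quartic equation.

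**Theorem 17.** *For the 2-class JC mixture on one quartet tree, with all parameters in $(0,1)$, every nonempty finite fiber has 2, 4, 6 or 8 points. Each of these values occurs.*

*Proof.* Let $T=12|34$, and number the pendant edges by their leaves. Let $K_k$ be $W_k$ divided by the internal edge parameter of class $k$. The 13 distinct coordinates of the mixture are the entries of
$$M=\sum_kW_k\,(1,s_1^{(k)},s_2^{(k)})^{\mathsf T}(1,s_3^{(k)},s_4^{(k)}),$$
$$L=\sum_kK_k\,(1,s_1^{(k)}s_2^{(k)})^{\mathsf T}(1,s_3^{(k)}s_4^{(k)}).$$
The parameters are subject to the open conditions $s_i^{(k)}>1$ and $0<W_k<K_k$. The requirement that the two weights sum to 1 says that the last entry of $L$ is 1.

The matrix $M$ determines the covariances $c_{ij}=p_1p_2\delta_i\delta_j$ for $i\in\{1,2\}$ and $j\in\{3,4\}$.

*Case 1: all these covariances vanish.* We may assume $\delta_1=\delta_2=0$. Fix $s_1$, $s_2$, the $K_k$, the sum $W_1+W_2$, and the two products $s_3^{(k)}s_4^{(k)}$. This fixes $L$. Three parameters remain free, and fixing $M$ means fixing the vector $\sum_kW_k(s_3^{(k)},s_4^{(k)})$.

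The partial derivatives of this vector are positive multiples of $(\delta_3,\delta_4)$ and of $(s_3^{(k)},-s_4^{(k)})$, $k=1,2$. Unless $\delta_3=\delta_4=0$, they span $\mathbb R^2$, and the implicit function theorem gives a curve in the fiber. If $\delta_3=\delta_4=0$, then $W_1$ is free. So the fiber is infinite.

*Case 2: some covariance is nonzero.* Fix a factorization $c_{ij}=\gamma_i\gamma_j$. Every preimage then has
$$s_i^{(k)}=\mu_i+\gamma_iz_k\ \ (i=1,2),\qquad s_j^{(k)}=\mu_j+\gamma_j\zeta_k\ \ (j=3,4),$$
where $\sum p_kz_k=\sum p_k\zeta_k=0$ and $\sum p_kz_k\zeta_k=1$. Equivalently,
$$z_1z_2<0,\qquad p_1=\frac{z_2}{z_2-z_1},\qquad \zeta_1=-\frac1{z_2},\qquad \zeta_2=-\frac1{z_1}.$$
Thus $(z_1,z_2)$ determines all parameters except $K_1,K_2$.

Define the nonconstant polynomials
$$f(z)=(\mu_1+\gamma_1z)(\mu_2+\gamma_2z),\qquad g(\zeta)=(\mu_3+\gamma_3\zeta)(\mu_4+\gamma_4\zeta).$$
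Then
$$L=K_1(1,f(z_1))^{\mathsf T}(1,g(-1/z_2))+K_2(1,f(z_2))^{\mathsf T}(1,g(-1/z_1)).\tag{7}$$
Consequently, both $z_1$ and $z_2$ are roots of
$$\Phi(z)=z^2\,(f(z),-1)\,L\,(g(-1/z),-1)^{\mathsf T},$$
a polynomial of degree at most 4 that depends only on the distribution and the chosen factorization.

If $L$ has rank one, then $\Phi$ is a nonzero multiple of $z^2(f(z)-f_0)(g(-1/z)-g_0)$ for some constants $f_0,g_0$. So it is not identically zero.

If $L$ is invertible, the two left vectors in (7) form a basis, as do the two right vectors. The equations $\Phi(z_1)=\Phi(z_2)=0$ say exactly that $L$ is diagonal in these bases. So if $\Phi$ were identically zero, every nearby pair $(z_1,z_2)$ would give a preimage, and the fiber would be infinite.

Hence $\Phi\not\equiv0$ for a finite fiber. Moreover, $(z_1,z_2)$ then determines $K_1,K_2$, since otherwise the linear equation (7) would give a segment of preimages. The fiber therefore injects into the set of ordered pairs of roots of $\Phi$ with opposite signs. There are at most 8 such pairs. Interchanging the classes acts on the fiber without fixed points, so its size is even.

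Example 18 realizes each of the four values. ∎

This also accounts for the number twelve. Over $\mathbb C$ there is no sign condition, and four roots form $4\cdot3$ ordered pairs.

**Example 18.** Fix $\lambda>0$, and put $\omega=1/(1170\lambda)$. For $z,\zeta\in\{1,2\}$ and $r=z\zeta$, take
$$s^{(1)}=(8+z,\ 4-z,\ 8+\zeta,\ 4-\zeta),\qquad s^{(2)}=\Big(8-\frac2\zeta,\ 4+\frac2\zeta,\ 8-\frac2z,\ 4+\frac2z\Big),$$
$$(W_1,W_2)=\frac{\omega\,(2,\,r)}{2+r},\qquad (K_1,K_2)=\frac{\lambda\omega\,(2,\,7r)}{2+7r}.$$
All four choices give $W_1+W_2=\omega$, means $(8,4,8,4)$, the factorization $\gamma=(1,-1,2,-2)$, and
$$L=\frac1{1170}\begin{pmatrix}1&34\\34&1170\end{pmatrix}.$$
The polynomial $\Phi$ is a nonzero multiple of $(z^2-1)(z^2-4)$. So, up to order, these four choices are the only candidate preimages.

The internal edge parameter of class 1 is $(2+7r)/(\lambda(2+r))$, which takes the values $3/\lambda$, $4/\lambda$, $4/\lambda$ and $5/\lambda$. That of class 2 is one seventh as large. Hence $\lambda=7/2$, $9/2$ and $6$ give fibers of exactly 2, 6 and 8 points.

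Finally, take $\lambda=6$ and multiply $s_2$ by $2/5$ in both classes. This rescales coordinates in the same way for all four candidates, and the condition $s_2^{(1)}>1$ now excludes exactly those with $z=2$. The resulting fiber has 4 points.
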